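# At Fixed Storage, Resolvable Designs Need $(1-o(1))q^{k-1}$ Files to Match the Parity-Check Load of Coded MapReduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konstantinidis and Ramamoorthy used a single parity-check code to run a MapReduce job on $K=kq$ servers with $q^{k-1}$ files and communication load $L_0=(1-1/q)/(k-1)$. They left open how far the number of files can be reduced. We study this question for all resolvable placements with $k$ parallel classes of $q$ servers. The shuffle must deliver the intermediate values without error, but it may be nonlinear and may use many rounds. For fixed $q$, we prove that load at most $L_0$ requires at least $\big(\frac{k-1}{k+q-2}-e^{-\Omega(k)}\big)q^{k-1}$ files. For prime powers $q$, deleting a subcode saves a fraction $q^{-\lceil\log_q k\rceil}$ of the files at the same load. For $q=2$ and $k$ a power of two, the minimum is therefore $(1-1/k)2^{k-1}$, up to an additive $O(k^9)$. We also show, for all $k\ge3$ and $q\ge2$, that no linear shuffle improves on $L_0$ for the original placement.

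**Index Terms.** MapReduce, coded multicasting, resolvable designs, subpacketization, converse bounds.

## I. Introduction

Coded MapReduce maps every file on several servers and uses the redundancy to shorten the Shuffle phase. The price is that the job must be cut into many files. The optimal scheme of Li et al. [2] needs $\binom Kr$ files when each file is mapped on $r$ of the $K$ servers.

Konstantinidis and Ramamoorthy [1] lowered this number with resolvable designs. They arrange $K=kq$ servers in $k$ classes, each of which holds one copy of the data set. The files are indexed by the $q^{k-1}$ codewords of a single parity-check (SPC) code. The resulting load is
$$L_0=\frac{\theta}{k-1},\qquad\text{where }\theta=1-\frac1q .$$
The number of files is still exponential in $k$, and [1] proposes reducing it as future work.

One could look for a smaller resolvable design, for a better shuffle, or for both together. We show that, at a fixed storage fraction $1/q$ and load $L_0$, these changes can save at most a fraction $O(1/k)$ of the files. When $q$ is a prime power, a saving of this order can be achieved.

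## II. Background, Related Work and Summary of Contributions

The SPC placement comes from coded caching, where it was found by Yan et al. [3] and by Tang and Ramamoorthy [4]. Woolsey et al. [5] obtain the load $L_0$ from a resolvable design with $q^k$ files. The converse of [2] gives $L\ge(1-1/k)L_0$ and does not involve the number of files.

The closest converse results that we know concern a central sender and *one-shot* delivery, in which each packet is decoded from a single XOR. Yan et al. [3] show that regular arrays with the largest possible coding gain need a binomial number of packets. Cheng et al. [6] bound the one-shot load at fixed subpacketization. They conclude that the array of [3] is optimal for $q=2$ and asymptotically optimal for $q>2$. These results do not constrain general codes.

Zhang et al. [7] reduce the subpacketization of device-to-device caching at the optimal rate, by omitting some subfiles and restricting who transmits in a group. Our construction applies this idea to the SPC design.

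### A. Summary of contributions

Throughout, $k\ge3$ and $q\ge2$.

- For prime powers $q$, we attain $L_0$ with fewer than $q^{k-1}$ files (Theorem 1). When $k$ is a power of $q$, we save a fraction $1/k$ of the files and use $k$ times fewer transmissions than [1].
- Our main result is a lower bound for every resolvable placement and every shuffle (Theorem 2). For fixed $q$ and growing $k$, it shows that $q^{k-1}$ is asymptotically optimal at load $L_0$, including the leading constant. For $q=2$ and $k$ a power of two, it matches our construction up to an additive polynomial.
- Theorem 2 is informative only when $k$ is large compared with $q\log q$. For all parameters, we prove that $L_0$ is the exact optimum among linear shuffles on the placement of [1] (Theorem 3).

## III. Preliminaries

### A. Problem formulation

We use the single-job model of [1]. There are $N$ files and $Q$ functions, and each server reduces its own $Q/K$ functions. Every file yields one $B$-bit intermediate value per function. A server knows all intermediate values of the files that it stores.

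**Definition 1.** A placement is *resolvable* if the servers are divided into classes $\mathcal P_1,\dots,\mathcal P_k$ of size $q$, and every file is stored by exactly one server of each class.

A *word* is an element of $\mathcal P_1\times\dots\times\mathcal P_k$. We also regard it as a set of $k$ servers. The *label* of a file is the word formed by the servers that store it. Labels may repeat, and servers may store different numbers of files. In [1], each class is a copy of $\mathbb Z_q$. After a sign change in the last class, the labels are the words with $\sum_i x_i=0$.

A *demand* is a pair $(u,n)$ such that server $u$ does not store file $n$. Its value consists of the $Q/K$ intermediate values that $u$ needs from $n$. We call the size of this value one *unit*. Let $D$ be the set of demands. Each class has $M=(q-1)N$ demands, so $|D|=kM=KN\theta$. We write $O_u$ for the demands of $u$, and $I_u$ for the demands whose file is stored by $u$.

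**Definition 2.** A *shuffle* is a finite sequence $X=(X_1,X_2,\dots)$ of broadcasts with predetermined senders and lengths. Each broadcast is an arbitrary function of its sender's intermediate values and the earlier broadcasts. For every choice of intermediate values, each server must recover the values of its demands.

The *load* $L$ is the number of bits sent divided by $QNB$. Equivalently, it is the number of units sent divided by $KN$. Thus $L_0$ corresponds to $1/(k-1)$ units per demand. Let $N_{\min}(k,q)$ be the least $N$ for which some resolvable placement and some shuffle have $L\le L_0$, for some $Q$ and $B$.

### B. Two tools

**Lemma 1** ([1, Lemma 2]). *Suppose that each of $k$ servers needs one unit that the other $k-1$ hold, and that a unit can be cut into $k-1$ equal parts. Then $k$ XOR broadcasts of total size $k/(k-1)$ units serve all of them.*

The second tool is a symmetric form of Razborov's theorem on submodular complexity measures [8]. The Appendix gives a proof based on his argument.

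**Lemma 2.** *Let $c$ be a nonnegative submodular function on the subsets of a finite set $A$, with $c(\emptyset)=0$ and $c(F)=c(A\setminus F)$. If $G$ belongs to the Boolean algebra generated by $Z_1,\dots,Z_n\subseteq A$, then $c(G)\le2\sum_t c(Z_t)$.*

## IV. A Smaller Design with the Same Load

### A. Overview of the method

In [1], every member of a shuffling group has a demand, and each sends a fraction of a unit. If exactly one member has no demand, that member can serve the others at the same cost per demand. We may therefore delete files, provided that no group loses two demands.

**Example 1.** Let $k=4$ and $q=2$. Server $(i,a)$ stores the files whose $i$-th bit is $a$. From the eight even-weight words, delete $0000$ and $1111$.

Consider the group $1000$. Its members $(2,0)$, $(3,0)$ and $(4,0)$ lack the files $1100$, $1010$ and $1001$, respectively, and each stores the other two. Server $(1,1)$ stores all three files and serves the three demands with one XOR. The other seven odd-weight words behave in the same way. The load is $8/(8\cdot6)=1/6=L_0$, with six files instead of eight.

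### B. Protocol, proof of correctness and load

**Theorem 1.** *Let $q$ be a prime power, let $s=\lceil\log_q k\rceil$, and let $k-1$ divide $B$. There is a resolvable placement with*
$$N=(1-q^{-s})\,q^{k-1}$$
*files that has an XOR shuffle of load $L_0$. If $k-1$ is not a power of $q$, all servers store equally many files.*

*Proof.* Identify each class with $\mathbb F_q$ and choose distinct $z_1,\dots,z_k\in\mathbb F_q^s$. Put
$$C=\Big\{x:\sum_i x_i=0\Big\},\qquad C_0=\Big\{x\in C:\sum_i x_iz_i=0\Big\}.$$
Since $k>q^{s-1}$, the points $z_i$ lie in no affine hyperplane. Hence $|C_0|=q^{k-1-s}$. Use one file for each word of $C\setminus C_0$.

For $y\notin C$, let $x^{(i)}$ be the word of $C$ that differs from $y$ only in coordinate $i$. The $i$-th server of $y$ is the only member of $y$ outside $x^{(i)}$. Every demand arises in this way from exactly one pair $(y,i)$.

The code $C_0$ has no word of weight two, because the $z_i$ are distinct. So at most one of $x^{(1)},\dots,x^{(k)}$ is deleted. If none is deleted, apply Lemma 1 to the group $y$. If $x^{(i)}$ is deleted, the $i$-th server of $y$ broadcasts the XOR of the other $k-1$ demanded values. Each receiver knows every term but its own. In both cases a demand costs $1/(k-1)$ units.

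If $k-1$ is not a power of $q$, then $k-1>q^{s-1}$. Each $z_i$ is then an affine combination of the others, so no coordinate vanishes on all of $C_0$. Every coordinate is therefore uniformly distributed on both $C$ and $C_0$. ∎

If $k=q^s$, the deleted words have $k(q-1)|C_0|=q^k-q^{k-1}$ distinct neighbours. Every group then uses a single broadcast, and no value is split.

## V. Lower Bound for Arbitrary Shuffles

### A. Statement and overview of the method

**Theorem 2.** *Consider any resolvable placement of $N$ files and any shuffle of load $L$.*

1. *$L\ge(1-\theta^{k-1})L_0$.*
2. *If $L\le(1+\zeta)L_0$ with $\zeta\ge0$, and $\delta=\zeta+\theta^{k-1}$, then*
$$N\ \ge\ \Big(\frac{k-1}{k+q-2}-3K^9\delta\Big)\,q^{k-1}.$$

We first prove part 1 while recording the slack in each step. A shuffle of load $L_0$ leaves almost no slack. This forces its entropy to split almost additively according to which server of any one class stores a file. Lemma 2 extends the splitting to many classes at once, with only a polynomial loss. We then obtain inequalities between the numbers of files near each word, and a counting argument finishes the proof.

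### B. The entropy of a shuffle

Let the values $V_d$, $d\in D$, be independent and uniform, and set all other intermediate values to zero. Measure entropy in units. For $A\subseteq D$, define
$$h(A)=H(X\mid V_{D\setminus A}),\qquad h_u(A)=\sum_{t:\ u\text{ sends }X_t}H(X_t\mid X_{<t},V_{D\setminus A}).$$
Write $h(F\mid E)=h(F\cup E)-h(E)$. Note that $h(\emptyset)=0$ and $h(D)\le KNL$.

Let $D_l$ be the set of demands of class $l$. For $u\in\mathcal P_l$, put
$$P_u=I_u\setminus D_l,\qquad R_u=D\setminus(D_l\cup I_u).$$
The sets $P_u$, $u\in\mathcal P_l$, partition $D\setminus D_l$. The set $R_u$ is the union of the parts other than $P_u$.

**Lemma 3.**

1. *$h=\sum_u h_u$. Each $h_u$ is nondecreasing and vanishes on sets disjoint from $I_u$.*
2. *$h$ is submodular, $0\le h(F\mid E)\le|F|$, and $h(F\mid E)$ is nonincreasing in $E$.*
3. *If $A\cap I_u=\emptyset$, then $h(A)=h(A\setminus O_u)+|A\cap O_u|$.*
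4. *The slack $\sigma_u(A):=h(A)-h(A\cap R_u)-|A\cap O_u|-h_u(A)$ satisfies*
$$\sigma_u(A)=\sum_{w\ne u}\Big[h_w(A)-h_w\big(A\cap(R_u\cup O_u)\big)\Big]\ \ge0. \tag{1}$$

*Proof.* Part 1 follows from the chain rule, the fact that conditioning reduces entropy, and Definition 2. Part 2 follows from the identities
$$h(A)=H(X,V_{D\setminus A})-|D\setminus A|,\qquad h(F\mid E)=I\big(X;V_{F\setminus E}\mid V_{D\setminus(E\cup F)}\big).$$
In part 3, the decoder of $u$ determines $V_{A\cap O_u}$ from $X$ and $V_{D\setminus A}$. For part 4, apply parts 1 and 3 to $A\cap(R_u\cup O_u)$, which is disjoint from $I_u$. ∎

### C. Communication load analysis

As in [2], we remove servers one at a time. Let $S$ contain at most one server from each class. Put $R_S=\bigcap_{u\in S}R_u$, with $R_\emptyset=D$.

Choose $S$ uniformly among such sets of size $t$. For $t<k$, also choose $u$ uniformly from the classes that $S$ does not meet. Define
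$$a_t=\mathbb E\,h(R_S),\qquad b_t=\mathbb E\,h_u(R_S),\qquad \bar\sigma_t=\mathbb E\,\sigma_u(R_S).$$
Then $a_0=h(D)=Kb_0$ and $a_k=0$.

**Lemma 4.** $\displaystyle h(D)\ge\frac{k}{k-1}M(1-\theta^{k-1})+\sum_{t=0}^{k-1}\bar\sigma_t.$

*Proof.* A file avoids all servers of $S\cup\{u\}$ with probability $\theta^{t+1}$. The definition of the slack therefore gives
$$a_t-a_{t+1}=N\theta^{t+1}+b_t+\bar\sigma_t. \tag{2}$$
If $v\in S$, then $h_v(R_S)=0$. For each other server $w$ in the class of $v$, we have $h_w(R_S)\le h_w(R_{S\setminus\{v\}})$. Summing over all servers and averaging yields
$$a_t\le q(k-t)\,b_t+(q-1)\,t\,b_{t-1}, \tag{3}$$
where terms with coefficient zero are omitted.

Let $\beta_{t,n}(p)=\binom nt p^t(1-p)^{n-t}$ and $\lambda=1-p/q$, for $0\le p\le1$. Put
$$a(p)=\sum_t a_t\beta_{t,k}(p),\qquad b(p)=\sum_t b_t\beta_{t,k-1}(p),\qquad \bar\sigma(p)=\sum_t\bar\sigma_t\beta_{t,k-1}(p).$$
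Equation (2) gives $-a'=k(N\theta\lambda^{k-1}+b+\bar\sigma)$. Since $(k-t)\beta_{t,k}=k(1-p)\beta_{t,k-1}$ and $t\beta_{t,k}=kp\,\beta_{t-1,k-1}$, inequality (3) gives $a\le kq\lambda b$. Hence
$$-\Big(\frac a\lambda\Big)'=-\frac{a'}{\lambda}-\frac{a}{q\lambda^2}\ \ge\ kN\theta\lambda^{k-2}+k\bar\sigma .$$
Integrate over $[0,1]$, using $a(0)=h(D)$, $a(1)=0$ and $\int_0^1\beta_{t,k-1}\,dp=1/k$. ∎

Since $KNL_0=\frac{k}{k-1}M$, this proves part 1 of Theorem 2. From now on assume $L\le(1+\zeta)L_0$, and set
$$\eta=\frac{k}{k-1}M\delta,\qquad \varepsilon=\frac{K^3\eta}{2}\le\frac{K^4N\delta}{4}.$$
Lemma 4 gives $\sum_t\bar\sigma_t\le\eta$.

### D. Consequences of small slack

**Lemma 5.** *For every server $u$ and every class $l$:*

1. *$\sigma_u(D)\le\varepsilon$;*
2. *$h(R_u)-h(R_u\setminus D_l)\le\varepsilon$;*
3. *$h(P_u)-h(P_u\mid R_u)\le\varepsilon$.*

*Proof.* Part 1 holds because $\sigma_u(D)\le K\bar\sigma_0\le K\eta$.

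*Part 2.* For a class $l$ not met by $S$, put $\alpha(S,l)=h(R_S)-h(R_S\setminus D_l)\ge0$. Let $\alpha_t$ be its average over all such pairs with $|S|=t$.

Let $t\le k-2$, and let $u$ lie in a class other than $l$ that $S$ does not meet. Since $\sigma_u(R_S\setminus D_l)\ge0$,
$$\alpha(S,l)-\alpha(S\cup\{u\},l)\le\sigma_u(R_S)+\big[h_u(R_S)-h_u(R_S\setminus D_l)\big].$$
The bracket is nonnegative for every server, and its sum over all servers is $\alpha(S,l)$. There are $q(k-1-t)\ge k-t$ choices of $u$. Averaging gives $\alpha_t-\alpha_{t+1}\le\bar\sigma_t+\alpha_t/(k-t)$, and so
$$\frac{\alpha_t}{k-t}\le\frac{\alpha_{t+1}}{k-t-1}+\bar\sigma_t .$$
For $|S|=k-1$ we have $\alpha_{k-1}\le\mathbb E|R_S|=M\theta^{k-1}\le\eta$. Hence $\alpha_t\le2k\eta$ for all $t$.

The average $\alpha_1$ has $K(k-1)$ nonnegative terms, so each is at most $2Kk^2\eta\le\varepsilon$. This proves part 2 for $u\notin\mathcal P_l$. For $u\in\mathcal P_l$, the difference is zero.

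*Part 3.* Put $\kappa_l=h(D\setminus D_l)-\sum_{w\in\mathcal P_l}h(P_w\mid R_w)$. For $u\in\mathcal P_l$, expand $h(D\setminus D_l)$ by the chain rule, starting with $P_u$. This gives
$$\kappa_l\ge h(P_u)-h(P_u\mid R_u)\ge0 .$$
For $w\in\mathcal P_l$, the inequality $\sigma_w(D)\ge0$ gives
$$h(P_w\mid R_w)\ge|O_w|+h_w(D)-\alpha(\emptyset,l).$$
Therefore
$$\sum_l\kappa_l\le(k-1)h(D)-kM+K\alpha_0\le k\zeta M+2Kk\eta\le\varepsilon.\qquad∎$$

The next lemma says that, for demands in $P_w$, conditioning on $R_w$ has almost no effect.

**Lemma 6.** *Let $E$ be a union of at most three of the sets $R_u$, and let $F\subseteq P_w$. Then*
$$h(F\mid E\cup R_w)\ge h(F\mid E)-4\varepsilon .$$

*Proof.* Let $w\in\mathcal P_l$ and $E'=E\cap P_w$, so that $E'\cup R_w=(E\setminus D_l)\cup R_w$. Lemma 5(2) and submodularity give $h(E\mid E\setminus D_l)\le3\varepsilon$. Hence
$$h(F\mid E\cup R_w)\ge h(F\mid E'\cup R_w)-3\varepsilon .$$
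For $Y\subseteq P_w$, put $\iota(Y)=h(Y)-h(Y\mid R_w)=h(R_w)-h(R_w\mid Y)$. This function is nonnegative and nondecreasing, so it is at most $\varepsilon$ by Lemma 5(3). Thus
$$h(F\mid E'\cup R_w)=h(F\mid E')-\iota(F\cup E')+\iota(E')\ge h(F\mid E)-\varepsilon.\qquad∎$$

### E. From entropy to the design

A *line in direction $i$* is a set of $q$ words that agree outside coordinate $i$. Let $f_i(y)$ be the number of files whose label lies on the line through $y$ in direction $i$. Write $z^+=\max(z,0)$.

**Lemma 7.**

1. *For all distinct $i,j,l$, we have $\sum_y\big(f_i(y)-f_j(y)-f_l(y)\big)^+\le8q^3K\varepsilon$.*
2. *For some $i$, we have $\sum_{j\ne i}\sum_y\big(f_i(y)-f_j(y)\big)^+\le M+8qK^2\varepsilon$.*

*Proof.* For $u\in\mathcal P_i$, define the *position* of a demand $(u,n)$ to be the label of $n$ with its $i$-th entry replaced by $u$. Let $m(y)$ be the number of files with label $y$. Then class $i$ has $\nu_i(y)=f_i(y)-m(y)$ demands at position $y$.

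Fix a set $U$ of two or three servers from distinct classes. Distinguish one of them, $u\in\mathcal P_i$, and let $J$ be the set of classes of the others. Put
$$E=\bigcup_{z\in U}R_z,\qquad A_z=O_z\setminus E,\qquad A=\bigcup_{z\in U}A_z,\qquad g(F)=h(F\mid E).$$
The set $A_z$ consists of the demands of $z$ whose position contains $U$.

*The demands in $A_u$ are almost independent.* Lemma 3(3) gives $h(A_u\mid R_u)=|A_u|$. Also $A_u\subseteq P_z$ for each $z\in U\setminus\{u\}$. At most two applications of Lemma 6 give $g(A_u)\ge|A_u|-8\varepsilon$. Removing a demand lowers $g$ by at most one, so
$$g(F)\ge|F|-8\varepsilon\qquad\text{for all }F\subseteq A_u. \tag{4}$$

*The function $g$ almost splits by position.* The function $c(F)=g(F)+g(A\setminus F)-g(A)$ satisfies the hypotheses of Lemma 2. For $w$ in a class not met by $U$, let $Z_w=A\cap P_w$. These are the demands in $A$ whose position contains $w$. Since $A\setminus Z_w\subseteq R_w$, Lemma 6 gives
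$$c(Z_w)\le h(Z_w\mid E)-h(Z_w\mid E\cup R_w)\le4\varepsilon .$$

Let $G$ consist of all demands in $A$ whose position $y$ satisfies $\nu_i(y)>\sum_{j\in J}\nu_j(y)$. Then $G$ is a Boolean combination of the sets $Z_w$, of which there are at most $K-4$. By Lemma 2, $c(G)\le8(K-4)\varepsilon$.

*Comparing the counts.* Put
$$E^*=E\cup(A\setminus A_u)=R_u\cup\bigcup_{z\in U\setminus\{u\}}(R_z\cup O_z).$$
Starting from $A\setminus G$, add first $G\setminus A_u$ and then $G\cap A_u$. This shows that
$$g(A)-g(A\setminus G)\le|G\setminus A_u|+h(D\mid E^*).$$
The left side equals $g(G)-c(G)$, and $g(G)\ge|G\cap A_u|-8\varepsilon$ by (4). Hence
$$\sum_{y\supseteq U}\Big(\nu_i(y)-\sum_{j\in J}\nu_j(y)\Big)^+\le h(D\mid E^*)+8(K-3)\varepsilon. \tag{5}$$
Let $v\in U\setminus\{u\}$. Since $E^*\supseteq R_v\cup O_v$, identity (1) gives
$$h(D\mid E^*)\le\sigma_v(D)+h_v(D)-h_v(E^*). \tag{6}$$

*Part 1.* Take $U=\{u,v,v'\}$ in classes $i,j,l$. Since $E^*\supseteq R_{v'}\cup O_{v'}$, identity (1) also gives $h_v(D)-h_v(E^*)\le\sigma_{v'}(D)$. By Lemma 5(1), the right side of (5) is at most $8K\varepsilon$. Sum over the $q^3$ choices of $U$, and use $f_i-f_j-f_l\le\nu_i-\nu_j-\nu_l$.

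*Part 2.* Take $U=\{u,v\}$. By (6), the right side of (5) is at most $h_v(D)-h_v(R_u)+8K\varepsilon$. Its average over all ordered pairs $(u,v)$ is therefore at most $b_0-b_1+8K\varepsilon$. Equation (2) at $t=0$, inequality (3) at $t=1$, and $a_0=Kb_0$ give
$$q(k-1)(b_0-b_1)\le N\theta+\bar\sigma_0 .$$
Each class $i$ accounts for $q^2(k-1)$ ordered pairs, and $f_i-f_j=\nu_i-\nu_j$. So for some $i$, the sum in part 2 is at most
$$M+q\eta+8q^2(k-1)K\varepsilon\le M+8qK^2\varepsilon.\qquad∎$$

### F. Counting the files

We now prove part 2 of Theorem 2. We may assume $N\le q^{k-1}$ and $3K^9\delta<1$, since otherwise the claim is immediate.

Call a line *empty* if it contains no label. Call a word *dead* if all $k$ lines through it are empty. Call a word *bad* if it is not dead but lies on at least two empty lines. A bad word contributes at least one to a sum in Lemma 7(1). The number of bad words therefore satisfies
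$$n_{\rm bad}\le\frac{k^3}{2}\cdot8q^3K\varepsilon=4K^4\varepsilon\le K^8\delta\,q^{k-1}. \tag{7}$$

**Step 1: at least a fraction $1/(2q)$ of the words are not dead.** For a set $J$ of coordinates, let $\pi_J$ be the distribution obtained by choosing a uniform file and replacing the entries of its label in $J$ by independent uniform ones. Thus $\pi_{\{j\}}=f_j/(qN)$.

Take $i$ from Lemma 7(2), and let $d$ denote total variation distance. If $i\in J$, resampling the coordinates in $J$ sends $\pi_{\{i\}}$ to $\pi_J$ and $\pi_{\{j\}}$ to $\pi_{J\cup\{j\}}$. It cannot increase their distance. Adding the coordinates one at a time gives
$$d(\pi_{\{i\}},\text{uniform})\le\sum_{j\ne i}d(\pi_{\{i\}},\pi_{\{j\}})\le\theta+\frac{8K^2\varepsilon}{N}\le\theta+2K^6\delta\le1-\frac1{2q}.$$
The support of $\pi_{\{i\}}$ therefore has density at least $1/(2q)$, and it contains no dead word.

**Step 2: few lines consist entirely of dead words.** Call such a line *dead*. Let $\ell$ be dead, and obtain a parallel line $\ell'$ by changing one fixed coordinate $j$. Each word of $\ell'$ lies on an empty line in direction $j$. So $\ell'$ is itself empty, and each of its words lies on two empty lines. Hence $\ell'$ is dead or contains a bad word.

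Fix a direction and choose two independent uniform lines in it. Transform the first into the second by replacing the $k-1$ fixed coordinates in order. Every line on this path is uniformly distributed. If the first line is dead and the last is not, one of the $k-1$ later lines contains a bad word.

By Step 1, the last line is not dead with probability at least $1/(2q)$. A union bound shows that the direction has at most $2q(k-1)n_{\rm bad}$ dead lines.

**Step 3: a weighted count.** Let $N^*\le N$ be the number of distinct labels. By Step 2, each direction has at least
$$q^{k-1}-N^*-2Kn_{\rm bad}$$
empty lines that are not dead and contain no bad word. Each such line contains a word that lies on no other empty line.

Give weight $1/e$ to a word lying on exactly $e\ge1$ empty lines. Each line counted above has total weight at least $1+(q-1)/k$. The sum of the weights of all empty lines is the number of words that they cover, which is at most $q^k-N^*$. Therefore
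$$(k+q-1)\big(q^{k-1}-N^*-2Kn_{\rm bad}\big)\le q^k-N^*.$$
Rearranging, and using $\frac{k+q-1}{k+q-2}\le\frac43$, we obtain
$$N\ge N^*\ge\frac{k-1}{k+q-2}\,q^{k-1}-3Kn_{\rm bad}.$$
Together with (7), this proves Theorem 2. ∎

### G. Comparison with other schemes

Theorems 1 and 2 give the following.

**Corollary 1.** *For fixed $q$ and $k\to\infty$, we have $N_{\min}(k,q)=(1-O(1/k))\,q^{k-1}$. If $q$ is also a prime power, then $N_{\min}(k,q)=(1-\Theta(1/k))\,q^{k-1}$. If $k\ge4$ is a power of two, then*
$$\Big(1-\frac1k\Big)2^{k-1}-3(2k)^9\ \le\ N_{\min}(k,2)\ \le\ \Big(1-\frac1k\Big)2^{k-1}.$$

At $k=128$, the last two bounds differ by less than one part in $10^{15}$. For $q=2$, however, the lower bound becomes nontrivial only near $k=70$. It does not cover the clusters tested in [1]. The construction does apply to them, as Table I shows.

**Table I.** The two single-job settings of [1], both with $K=16$.

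| $(k,q)$ | Load | Files in [1] | Files here | Broadcasts in [1] | Broadcasts here |
|---|---|---|---|---|---|
| $(4,4)$ | $1/4$ | 64 | 48 | 768 | 192 |
| $(8,2)$ | $1/14$ | 128 | 112 | 1024 | 128 |

## VI. Linear Shuffles on the Parity-Check Design

In this section the intermediate values are vectors over any finite field $\mathbb F$. A shuffle is *linear* if all its broadcast functions are $\mathbb F$-linear.

**Theorem 3.** *Identify each class with $\mathbb Z_q$, where $q\ge2$ is any integer. If every label satisfies $\sum_i x_i=0$, then every linear shuffle has $L\ge L_0$.*

The proof adapts the product bound for the minranks of a graph and its complement [9]. It also uses the classical realization of group tables on elliptic curves (see [10]).

*Proof.* Let $\mathcal E$ be an ordinary elliptic curve over the algebraic closure $\overline{\mathbb F}$, with identity $\infty$. We use three standard facts [11, Chapters II, III and V].

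- The group of $\mathcal E$ is infinite, has finite 2-torsion, and contains a point $\gamma$ of order $q$.
- A divisor of degree zero is principal exactly when its points, with multiplicities, sum to the identity.
- The space $\mathcal L$ of functions with no pole except one of order at most $k$ at $\infty$ has dimension $k$.

Choose $\rho_1,\dots,\rho_k\in\mathcal E$ that sum to the identity and lie in distinct nontrivial cosets of $\langle\gamma\rangle$. This is possible: once the first $k-2$ are chosen, the conditions exclude only finitely many values of $\rho_{k-1}$.

Assign to server $u=(i,a)$ the point $e_u=\rho_i+a\gamma$. These $K$ points are distinct and differ from $\infty$. The points of a label $x$ sum to the identity. Hence some $\phi_x\in\mathcal L$ satisfies
$$\phi_x(e_u)=0\iff u\in x. \tag{8}$$

Set the intermediate values outside the demands to zero, and let a unit consist of $b$ symbols. Let $T$ be the $\overline{\mathbb F}$-span of the transmitted linear forms. Remove from each form its terms in earlier broadcasts, and then discard dependent forms. This gives $T=\bigoplus_uW_u$, where the forms in $W_u$ involve only $I_u$.

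By decodability, each symbol of $O_u$ lies in the span of $T$ and the symbols of $I_u$. So $T$ has a subspace $Y_u$ of dimension $b|O_u|$ whose forms involve only $O_u\cup I_u$ and are determined by their coefficients on $O_u$.

Consider the linear map
$$\bigoplus_u(Y_u\oplus W_u)\to\operatorname{Hom}(\mathcal L,T),\qquad (\xi_u,\omega_u)_u\mapsto\Big(\phi\mapsto\sum_u\phi(e_u)(\xi_u+\omega_u)\Big).$$
We show that it is injective. Take an element of its kernel and a demand $(w,n)$, and let $x$ be the label of $n$. Evaluate at $\phi_x$ and read the coefficient of a symbol of this demand. Only $\xi_w$ and the forms of servers in $x$ can involve that symbol. By (8), its coefficient in $\xi_w$ is zero. Thus every $\xi_w$ is zero. Evaluating at $\phi=1$ now gives $\sum_u\omega_u=0$, so every $\omega_u$ is zero.

Comparing dimensions gives $b|D|+\dim T\le k\dim T$. At least $\dim T\ge b|D|/(k-1)$ symbols are therefore sent, which is the claim. ∎

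## VII. Conclusions and Future Work

At a fixed storage fraction, the design of [1] is asymptotically the smallest resolvable design that attains its load, even when nonlinear and multi-round shuffles are allowed. For prime powers $q$ it is not exactly the smallest. For $q=2$ and $k$ a power of two, removing an extended Hamming code from it is optimal up to polynomially many files.

Several questions remain. For fixed $q>2$ a prime power and $k$ a power of $q$, the largest possible saving lies between $1/k$ and about $(q-1)/k$, and we have not determined the constant. We do not know whether a nonlinear shuffle can beat $L_0$ on the SPC design. Finally, Theorem 2 does not bound the number of files for nonresolvable placements, for appreciably larger loads, or for $q$ large relative to $k$.

## Appendix: Proof of Lemma 2

Since $c$ is nonnegative and submodular, it is subadditive. Let $\mathcal B_t$ be the Boolean algebra generated by $Z_1,\dots,Z_t$, and let $c_t$ be the average of $c$ over $\mathcal B_t$. Then $c_0=0$.

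Let $F$ and $F'$ be independent and uniform in $\mathcal B_{t-1}$. The set $(F\cap Z_t)\cup(F'\setminus Z_t)$ is uniform in $\mathcal B_t$. Also, $F'\setminus Z_t$ has the same distribution as the complement of $F\cup Z_t$. Hence
$$c_t\le\mathbb E\big[c(F\cap Z_t)+c(F\cup Z_t)\big]\le c_{t-1}+c(Z_t).$$
It follows that $c_n\le\sum_tc(Z_t)$.

For any $F_1$ and $F_2$, apply submodularity to $F_1$ and $A\setminus F_2$. With symmetry and subadditivity, this gives
$$c(F_1\triangle F_2)\le c(F_1\setminus F_2)+c(F_2\setminus F_1)\le c(F_1)+c(F_2).$$
Take $F_1$ uniform in $\mathcal B_n$ and $F_2=F_1\triangle G$, which is also uniform. Averaging gives $c(G)\le2c_n$. ∎
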